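\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1.}}

\title{\textbf{Tail Risk Generators:\\ Sharp Network Sizes for Universal Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scenario generator for risk management must reproduce the risk of $K$ benchmark strategies on a space of price paths of large dimension $d$. Cont, Cucuringu, Xu and Zhang proved that neural networks can do so to accuracy $\varepsilon$, with a width of order at least $\varepsilon^{-d}$ for general Lipschitz risk measures. We determine the size that is actually needed. For Value-at-Risk and Expected Shortfall at a given level, one hidden layer of $6K$ neurons reaches every accuracy. For all Lipschitz risk measures at once, the worst-case error of a ReLU generator of width $W$ and depth $L$ is of order $\sqrt K\,d/(WL)^2$. For those consistent with second-order stochastic dominance, it is of order $K^{3/2}d^2/(WL)^4$. These rates hold for wide networks and moderate $K$, and we also find the sharp rates when $K$ is larger. The constants do not depend on $d,K,W,L$, and any finite moment of order above one suffices.
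\end{abstract}

\section{Scenario generators and the cost of tail accuracy}

Simulated market scenarios are mostly used to compute the risk of portfolios and trading strategies. The Tail-GAN method of Cont, Cucuringu, Xu and Zhang \cite{CCXZ} builds this use into training. It fixes $K$ strategies, whose profit and loss (PnL) are functions $\Pi^1,\dots,\Pi^K$ of the price path, and asks the generator to reproduce their Value-at-Risk (VaR) and Expected Shortfall (ES). With $M$ assets and $T$ dates, a path is a point of $\R^d$, $d=M\times T$. The basic experiment of \cite{CCXZ} has $d=500$ and $K=65$.

The method is supported by a universal approximation theorem \cite[Theorems 3.4 and 3.7]{CCXZ}. Suppose the strategies are Lipschitz and the target has a moment of order $\beta>1$. Then the gradient of a ReLU network reproduces the risk of a strategy within $\varepsilon$. The network stores an independent sample from the target, and its width is of the order of the sample size. That size is $\varepsilon^{-2}$ for VaR and $\varepsilon^{-\beta/(\beta-1)}$ for ES. For a risk measure which is $\kappa$-H\"older in Wasserstein distance, it is at least $\varepsilon^{-d/\kappa}$.

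The last bound is the price of approximating the whole law of the path, although only $K$ one-dimensional images of that law matter. This raises the question of how much smaller the generator can be.

\subsection{Contributions}

We answer this question for the generator itself, rather than its gradient, and for all $K$ strategies simultaneously.

\paragraph{VaR and ES.} The size of the network need not depend on the accuracy. A number of parameters of order $Kd$ is sufficient and necessary (Theorem \ref{thm:var}).

\paragraph{General risk measures.} Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds on the worst-case error as a function of width, depth, dimension and number of strategies. With two hidden layers, it replaces the width $\varepsilon^{-d/\kappa}$ by $\varepsilon^{-1/(2\kappa)}$. The width drops to $\varepsilon^{-1/(4\kappa)}$ for risk measures consistent with second-order stochastic dominance. These include the three families given as examples in \cite{CCXZ}. Neither exponent depends on $d$ or $\beta$, and neither can be improved. The lower bounds allow arbitrary real weights and arbitrary input noise.

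\subsection{Related literature}

The construction in \cite{CCXZ} rests on the semi-discrete transport of Lu and Lu \cite{LL}. Yang, Li and Wang \cite{YLW} removed the gradient and obtained the Wasserstein error $O((W^2L)^{-1/d})$ for $\beta>1+1/d$. This is the closest earlier result, and we use their lemma on piecewise linear maps. Its exponent still deteriorates with $d$. Asadi and Li \cite{AL} extend the training method of \cite{CCXZ} to conditional scenarios. We know of no earlier sharp size bound for the criteria of \cite{CCXZ}.

Our techniques have several sources. Matching finitely many integrals with few atoms is the Richter--Tchakaloff theorem \cite{Ri,BT}, which was applied to marginal constraints in \cite{ACEL}. Thinning a measure by pairing nearby atoms and colouring the pairs follows Matou\v{s}ek \cite{Ma}, and the partial colouring method goes back to Beck and to Spencer \cite{Sp}. Balancing the cells of several orderings, and the resulting factor $\sqrt K$, come from the discrepancy of permutations \cite{Bo,SST}.

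The gain from depth uses bit extraction \cite{BMM,SYZ,VYS}. The scaling $W^2L^2$ is known for memorization \cite{YY}. Our count of the outputs of a network follows \cite{BMM,BHLM}.

\subsection{Outline}

Section \ref{sec:risk} reduces errors in risk measures to two distances between PnL distributions. Section \ref{sec:size} states the approximation theorems. Appendix \ref{app:tools} lists the results we quote, and Appendix \ref{app:proofs} contains the proofs.

\section{Tail risk measures and distances between PnL distributions}\label{sec:risk}

Let $\mu$ be a law on $\R$ with finite mean and distribution function $F_\mu$. With the sign convention of \cite{CCXZ},
\[
\VaR_\alpha(\mu)=\inf\{x:F_\mu(x)\ge\alpha\},\qquad
\ES_\alpha(\mu)=\frac1\alpha\int_0^\alpha\VaR_u(\mu)\,du .
\]
Put $U_\mu(t)=\int(t-x)_+\,\mu(dx)=\int_{-\infty}^tF_\mu$. The functions $U_\mu$ and $\alpha\mapsto\alpha\ES_\alpha(\mu)$ are convex conjugates \cite{OR}:
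\begin{equation}\label{eq:dual}
\alpha\ES_\alpha(\mu)=\sup_t\{\alpha t-U_\mu(t)\},\qquad
U_\mu(t)=\sup_{0<\alpha\le1}\{\alpha t-\alpha\ES_\alpha(\mu)\}.
\end{equation}
For $\alpha<1$ the first supremum is attained at $t=\VaR_\alpha(\mu)$. We use the Wasserstein and stop-loss distances
\[
D_1(\mu,\nu)=\int|F_\mu-F_\nu|,\qquad
D_2(\mu,\nu)=\sup_t|U_\mu(t)-U_\nu(t)|=\sup_{0<\alpha\le1}\alpha\,|\ES_\alpha(\mu)-\ES_\alpha(\nu)|.
\]
The last equality follows from \eqref{eq:dual}. The difference of the means is at most $D_2$, and $D_2\le D_1$.

As in \cite{CCXZ}, we consider risk measures $\rho$ satisfying, for some $A>0$ and $\kappa\in(0,1]$,
\begin{equation}\label{eq:holder}
|\rho(\mu)-\rho(\nu)|\le A\,D_1(\mu,\nu)^\kappa\qquad\text{for all }\mu,\nu .
\end{equation}
Say that $\nu$ dominates $\mu$ in the second order if $\ES_\alpha(\mu)\le\ES_\alpha(\nu)$ for all $\alpha$. Equivalently, $\int u\,d\mu\le\int u\,d\nu$ for all nondecreasing concave $u$. We call $\rho$ \emph{consistent} if $\rho$ or $-\rho$ is nondecreasing for this order. Coherent spectral risk measures, optimized certainty equivalents and utility-based shortfall are consistent, being monotone functions of such quantities.

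\begin{proposition}\label{prop:consistent}
If $\rho$ is consistent and satisfies \eqref{eq:holder}, then $|\rho(\mu)-\rho(\nu)|\le A\,D_2(\mu,\nu)^\kappa$.
\end{proposition}

The proof is in Appendix \ref{app:consistent}. Thus $D_1$ controls all H\"older risk measures and $D_2$ controls the consistent ones. Nothing is lost for $A=\kappa=1$: the functional $D_1(\cdot,\nu)$ satisfies \eqref{eq:holder}, and so do the consistent functionals $\alpha\ES_\alpha$.

\section{Size of the generator and universal approximation}\label{sec:size}

Let $\G(W,L)$ be the set of networks $G:\R^{N_z}\to\R^d$ with activation $\sigma(x)=x_+$ and at most $L$ hidden layers, each of width at most $W$. The noise has law $\PP_z$, the generated law is $\PP_G=G\#\PP_z$, and the target is $\PP_r$. Strategies are defined on all of $\R^d$. This is no restriction, since a Lipschitz function on a subset extends with the same constant. Norms and balls are Euclidean, and $B(a,r)$ is open.

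\begin{assumption}[Strategies and target]\label{ass:target}
Each $\Pi^k$ is $1$-Lipschitz, and $\int\|p\|^\beta\,\PP_r(dp)\le1$ for some $\beta>1$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
(a) The first coordinate $Z$ of the noise has a density. (b) This density is at most $1$, and $\E|Z|\le V<\infty$.
\end{assumption}

The constants $1$ only fix units. Assumptions \ref{ass:target} and \ref{ass:noise}(a) therefore follow from those of \cite{CCXZ}. Part (b) holds for Gaussian noise and for the Student noise used there. We need it only to gain from depth.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a subscript shows otherwise, and $\asymp$ means equality up to absolute constants.

\subsection{Universal approximation under VaR and ES criteria}

The $\alpha$-quantile of $\mu$ is \emph{unique} if $F_\mu(t)>\alpha$ for all $t>\VaR_\alpha(\mu)$. This is weaker than the density condition of \cite{CCXZ}. An \emph{architecture} specifies the layers and which weights and biases are free parameters; the others are zero.

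\begin{theorem}[A fixed network for every accuracy]\label{thm:var}
Let $\alpha\in(0,1)$ and let Assumption \ref{ass:noise}(a) hold.
\begin{enumerate}
\item[(1)] Suppose that the $\Pi^k$ are Lipschitz, $\PP_r$ has a finite first moment, and each $\Pi^k\#\PP_r$ has a unique $\alpha$-quantile. For every $\varepsilon>0$ there is $G\in\G(6K,1)$ such that, for all $k$,
\[
|\VaR_\alpha(\Pi^k\#\PP_G)-\VaR_\alpha(\Pi^k\#\PP_r)|<\varepsilon,\qquad
|\ES_\alpha(\Pi^k\#\PP_G)-\ES_\alpha(\Pi^k\#\PP_r)|<\varepsilon .
\]
One architecture with $6K(d+2)+d$ parameters serves in all cases.
\item[(2)] Any architecture which achieves this for all such strategies, targets and $\varepsilon$ has at least $(K-1)d$ parameters.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:var}. It uses the fact that VaR and ES at one level are determined, to any accuracy, by three integrals.

\subsection{Universal approximation in risk metric}

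For $s=1,2$ define the error
\[
\Delta_s(\PP,\PP')=\max_{1\le k\le K}D_s(\Pi^k\#\PP,\Pi^k\#\PP').
\]
For real $n>0$ define the rates
\[
\theta(n)=\min\Big\{\frac Kn,\;n^{-1/d}\Big\},\qquad
e_2(n)=\theta(n)\sqrt{\frac{\log(1+K/n)}n},\qquad
e_1(n)=\sqrt{\frac{\theta(n)}n}+e_2(n).
\]
Table \ref{tab:rates} shows their orders. For all $n\ge1$ we have $e_1(n)\le2\sqrt K/n$ and $e_2(n)\le K^{3/2}/n^2$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Number of strategies & $e_1(n)$ & $e_2(n)$\\
\midrule
$K\le n^{1-1/d}$ & $K^{1/2}n^{-1}$ & $K^{3/2}n^{-2}$\\
$n^{1-1/d}\le K\le n$ & $n^{-1/2-1/(2d)}$ & $K^{1/2}n^{-1-1/d}$\\
$n\le K$ & $n^{-1/2-1/(2d)}+e_2(n)$ & $n^{-1/2-1/d}\sqrt{\log(2K/n)}$\\
\bottomrule
\end{tabular}
\caption{The two rates, up to absolute constants, for $n\ge1$.}\label{tab:rates}
\end{table}

\begin{theorem}[Sharp approximation rates]\label{thm:main}
Let $W\ge20d$ and $L\ge2$, and put
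\[
n_*=\frac{W^2L^2}{d},\qquad \lambda=\frac{\log(WL)}{\log(W/d)} .
\]
\begin{enumerate}
\item[(1)] Under Assumptions \ref{ass:target} and \ref{ass:noise}(a), there is $G\in\G(W,L)$ with
\[
\Delta_s(\PP_G,\PP_r)\le C_\beta\,e_s(n_*/L),\qquad s=1,2 .
\]
If Assumption \ref{ass:noise}(b) also holds, there is $G\in\G(W,L)$ with
\[
\Delta_s(\PP_G,\PP_r)\le C_{\beta,V}\,e_s(n_*/\lambda),\qquad s=1,2 .
\]
\item[(2)] Let $d\ge2$, $N_z\le W$, $3\le K\le\exp(\sqrt{n_*})$ and $s\in\{1,2\}$. For every noise law there are $1$-Lipschitz $\Pi^1,\dots,\Pi^K$ and a target $\PP_r$ on the unit ball such that
\[
\Delta_s(\PP_G,\PP_r)\ge c\,e_s(n_*)\qquad\text{for all }G\in\G(W,L).
\]
For $s=1$ and any $\kappa\in(0,1]$, there is moreover a single $\rho$ satisfying \eqref{eq:holder} with $A=1$ for which every $G\in\G(W,L)$ has $\max_k|\rho(\Pi^k\#\PP_G)-\rho(\Pi^k\#\PP_r)|\ge(c\,e_1(n_*))^\kappa$.
\end{enumerate}
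\end{theorem}

The function $\sqrt n\,e_s(n)$ is nonincreasing and $n^2e_s(n)$ is nondecreasing. Hence
\begin{equation}\label{eq:mono}
t^{-2}e_s(n)\le e_s(tn)\le t^{-1/2}e_s(n)\qquad(t\ge1).
\end{equation}
The two parts of the theorem therefore match when $L$ or $\lambda$ is bounded. For example, $\lambda\le4$ if $W\ge\max\{d^2,L\}$. In that range \emph{the worst-case error is of order $e_s(W^2L^2/d)$}. Outside it, the bounds differ by at most a constant times $\lambda^2\le\log^2(WL)$.

Combining part (1) with Proposition \ref{prop:consistent} gives the following replacement for \cite[Theorem 3.7]{CCXZ}.

\begin{corollary}\label{cor:size}
Let Assumptions \ref{ass:target} and \ref{ass:noise}(a) hold and let $W\ge20d$. Suppose either that $L=2$, or that Assumption \ref{ass:noise}(b) holds, $L\ge2$ and $W\ge\max\{d^2,L\}$. One $G\in\G(W,L)$ satisfies $\max_k|\rho(\Pi^k\#\PP_G)-\rho(\Pi^k\#\PP_r)|\le\varepsilon$
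\begin{enumerate}
\item[(1)] for all $\rho$ obeying \eqref{eq:holder}, if $WL\ge C'd^{1/2}K^{1/4}(A/\varepsilon)^{1/(2\kappa)}$;
\item[(2)] for all consistent $\rho$ obeying \eqref{eq:holder}, if $WL\ge C'd^{1/2}K^{3/8}(A/\varepsilon)^{1/(4\kappa)}$.
\end{enumerate}
Here $C'$ depends only on $\beta$ and, when Assumption \ref{ass:noise}(b) is used, on $V$.
\end{corollary}

By Theorem \ref{thm:main}(2), the powers of $\varepsilon$, $K$ and $d$ are all optimal in the first regime of Table \ref{tab:rates}. For fixed $K$ and $d\ge2$, this regime applies to all large networks.

The upper bound starts from a weighted set of scenarios chosen for the strategies at hand.

\begin{proposition}[Scenario reduction]\label{prop:atoms}
Under Assumption \ref{ass:target}, for every real $n>0$ there is a probability measure $\nu$ with at most $\max\{n,1\}$ atoms, all of norm at most $n^{4/(\beta-1)}$, such that $\Delta_s(\nu,\PP_r)\le C_\beta e_s(n)$ for $s=1,2$.
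\end{proposition}

This is proved in Appendix \ref{app:atoms}. In Appendix \ref{app:upper} we show that a network can generate about $n_*/\lambda$ such scenarios. For the lower bound, in Appendix \ref{app:lower}, the strategies force the generator to visit many prescribed points. Locating each point costs about $d\log n_*$ bits, while the network can encode only about $W^2L^2\log n_*$ bits.

\begin{remark}[Gradient generators]
If $\PP_z$ has a density on $\R^d$ and a finite second moment, every law with $n$ atoms equals $\PP_{\nabla G}$ for a network of depth $\lceil\log_2n\rceil$ and width at most $2n$ \cite{LL}. Our discrete measures thus improve the theorems of \cite{CCXZ} in their original form too. The widths become $O(K)$ for VaR and ES, $O(K^{1/2}\varepsilon^{-1/\kappa})$ for H\"older risk measures, and $O(K^{3/4}\varepsilon^{-1/(2\kappa)})$ for consistent ones. Our lower bounds concern $G$, not $\nabla G$.
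\end{remark}

\section{Conclusion}

The size of a tail risk generator depends on which risk measures it must reproduce. VaR and ES at one level need a fixed network. Consistent Lipschitz risk measures need $WL$ of order $\varepsilon^{-1/4}$, and general ones need $\varepsilon^{-1/2}$. For a fixed set of strategies, dimension and heavy tails affect only the prefactor.

These are existence results with unrestricted weights, and they say nothing about training. The lower bounds range over all Lipschitz PnL functionals, so special families of strategies may be cheaper. The lower bound for $s=2$ concerns generators that must reproduce all levels of ES at once. We have not closed the logarithmic gap that remains when both $L$ and $\lambda$ are unbounded.

\begin{thebibliography}{99}\small
\bibitem{ACEL} A. Alfonsi, R. Coyaud, V. Ehrlacher, D. Lombardi. Approximation of optimal transport problems with marginal moments constraints. \emph{Math. Comp.} 90, 2021.
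\bibitem{AL} S. Asadi, J. Y.-M. Li. Generative Adversarial Regression (GAR): learning conditional risk scenarios. arXiv:2603.08553.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{BT} C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{Bo} G. Bohus. On the discrepancy of 3 permutations. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{CCXZ} R. Cont, M. Cucuringu, R. Xu, C. Zhang. Tail-GAN: learning to simulate tail risk scenarios. \emph{Management Sci.} 72, 2026. Theorem numbers refer to arXiv:2203.01664, version of May 2025.
\bibitem{GJ} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
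\bibitem{LL} Y. Lu, J. Lu. A universal approximation theorem of deep neural networks for expressing probability distributions. \emph{NeurIPS}, 2020.
\bibitem{Ma} J. Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177, 1996.
\bibitem{OR} W. Ogryczak, A. Ruszczy\'nski. Dual stochastic dominance and related mean-risk models. \emph{SIAM J. Optim.} 13, 2002.
\bibitem{RR} V. Reis, T. Rothvoss. Vector balancing in Lebesgue spaces. \emph{Random Structures Algorithms} 62, 2023; arXiv:2007.05634.
\bibitem{Ri} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl. DGVFM} 3, 1957.
\bibitem{Ro} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 2014.
\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
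\bibitem{Sp} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem{SST} J. Spencer, A. Srinivasan, P. Tetali. The discrepancy of permutation families. Manuscript.
\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wa} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{YY} X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
\bibitem{YLW} Y. Yang, Z. Li, Y. Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145, 2022.
\end{thebibliography}

\appendix

\section{Results from the literature}\label{app:tools}

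Write $\gamma_m$ for the standard Gaussian measure on $\R^m$.

\begin{enumerate}
\item[(F1)] \cite{Ri,BT} Given a probability measure and $m$ integrable functions, some probability measure with at most $m+1$ atoms gives these functions the same integrals.

\item[(F2)] \cite[Lemma 3.1]{YLW} Let $W\ge7D+1$ and $L\ge2$. Consider a continuous piecewise linear map $\R\to\R^D$ which is constant on both unbounded pieces and has at most $(W-D-1)\lfloor\frac{W-D-1}{6D}\rfloor\lfloor\frac L2\rfloor+2$ breakpoints. It is computed by a ReLU network of width $W$ and depth $L$. In particular, $cW^2L/D$ breakpoints are allowed when $W\ge8D$.

\item[(F3)] \cite[Theorem 6]{RR} Let $\mathcal B\subset\R^m$ be symmetric and convex with $\gamma_m(\mathcal B)\ge e^{-m}$, and let $\mathcal H$ be a subspace of dimension at least $m/2$. Then some $x\in C\mathcal B\cap\mathcal H\cap[-1,1]^m$ has at least $m/4$ coordinates equal to $\pm1$.

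\item[(F4)] Closed symmetric convex sets satisfy $\gamma_m(\bigcap_j\mathcal B_j)\ge\prod_j\gamma_m(\mathcal B_j)$ \cite{Ro}. Also, an $\ell$-Lipschitz function $f$ satisfies $\gamma_m(f>\int f\,d\gamma_m+\ell u)\le e^{-u^2/2}$ for $u\ge0$ (Gaussian concentration).

\item[(F5)] \cite{Wa,GJ} A family of $S$ polynomials of degree at most $D$ in $P$ real variables takes at most $(8eDS)^P$ sign vectors in $\{-,0,+\}^S$.

\item[(F6)] \cite[Theorem 4.4.5]{Ve} A $K'\times b$ matrix of independent uniform signs, with $b\le K'$, has operator norm at most $C\sqrt{K'}$ with probability at least $3/4$.
\end{enumerate}

\section{Technical proofs}\label{app:proofs}

We write $\mathcal W_1$ for the Wasserstein distance on $\R^d$. For $1$-Lipschitz strategies, $\Delta_2\le\Delta_1\le\mathcal W_1$.

\subsection{Proof of Proposition \ref{prop:consistent}}\label{app:consistent}

We may assume that $\rho$ is nondecreasing. Let $\varepsilon=D_2(\mu,\nu)$, and let $q_\mu,q_\nu$ be the quantile functions. For $\eta\in(0,1)$ put
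\[
q=\min\{q_\mu,q_\nu\}-\varepsilon/\eta\ \text{ on }(0,\eta),\qquad q=q_\mu\ \text{ on }[\eta,1).
\]
This function is nondecreasing, so it agrees almost everywhere with the quantile function of a law $\mu'$. For $\alpha\le\eta$ we have $\int_0^\alpha q\le\int_0^\alpha q_\nu$. For $\alpha>\eta$ we have $\int_0^\alpha q\le\int_0^\alpha q_\mu-\varepsilon\le\int_0^\alpha q_\nu$. Hence $\rho(\mu')\le\rho(\nu)$, and
\[
\rho(\mu)\le\rho(\mu')+A\,D_1(\mu,\mu')^\kappa\le\rho(\nu)+A\Big(\varepsilon+\int_0^\eta|q_\mu-q_\nu|\Big)^\kappa .
\]
Let $\eta\to0$, then exchange $\mu$ and $\nu$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:var}}\label{app:var}

The following count is also used in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:count}
Fix an architecture with $P$ parameters and at most $L\ge1$ hidden layers of width at most $W$. Fix inputs $z_1,\dots,z_m$ and numbers $0<r\le1\le R$. There is a set $\G'$ of at most
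\[
(CLmW)^{PL}\,(CLmd^{3/2}R/r)^P
\]
networks with the following property. For every $G$ with this architecture, some $G'\in\G'$ satisfies $\|G(z_j)-G'(z_j)\|\le r$ for all $j$ with $\|G(z_j)\|\le R$.
\end{lemma}

\begin{proof}
Fix the signs of the pre-activations of all earlier layers at all $m$ inputs. The pre-activations of the next hidden layer are then at most $mW$ polynomials in the parameters, of degree at most $L$. By (F5) and induction, the hidden layers have at most $(CLmW)^{PL}$ sign patterns.

On each pattern the outputs are polynomials of degree at most $L+1$. Compare each of the $md$ output values with each multiple of $r/\sqrt d$ in $[-R-1,R+1]$. By (F5), these comparisons have at most $(CLmd^{3/2}R/r)^P$ outcomes. Keep one network for each pattern and outcome that occurs.
\end{proof}

\step1 \emph{Sufficiency.} Let $v_k=\VaR_\alpha(\Pi^k\#\PP_r)$ and $0<\eta<\alpha\varepsilon/2$. Apply (F1) to the $3K$ functions
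\[
\one\{\Pi^k\le v_k-\eta\},\qquad \one\{\Pi^k\le v_k+\eta\},\qquad (v_k-\Pi^k)_+ .
\]
This gives a law $\nu$ with at most $3K+1$ atoms. By uniqueness of the quantiles,
\begin{equation}\label{eq:strict}
\nu(\Pi^k\le v_k-\eta)<\alpha<\nu(\Pi^k\le v_k+\eta).
\end{equation}
Since $Z$ has no atoms, $\nu$ is the law of a step function of $Z$ with at most $3K$ jumps. Replace each jump by a short linear ramp. The result is a network $G(z)=y_0+\sum_{l=1}^{6K}y_l\,\sigma(z_1-b_l)$ with $y_l\in\R^d$, which has the stated architecture.

As the ramps shrink, $\PP_G\to\nu$ in total variation, with supports in a fixed bounded set. For short enough ramps, $\PP_G$ satisfies \eqref{eq:strict}, and the integrals of $(v_k-\Pi^k)_+$ are within $\eta$ of their targets. The VaR of $\Pi^k\#\PP_G$ is then within $\eta$ of $v_k$. The function $t\mapsto\alpha t-U_\mu(t)$ is $1$-Lipschitz for every $\mu$, so \eqref{eq:dual} bounds the ES error by $2\eta/\alpha<\varepsilon$.

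\step2 \emph{Necessity.} Let $N=K-1\ge1$ and $w=\alpha/K$. Put $a_0=0$, and choose $a_i\in B((4i,0,\dots,0),1)$ for $1\le i\le N$. Give mass $w$ to each of $a_1,\dots,a_N$ and the remaining mass to $a_0$. Take
\[
\Pi^i(p)=-(1-\|p-a_i\|)_+\quad(1\le i\le N),\qquad \Pi^K(p)=-\dist(p,\{a_0,\dots,a_N\}).
\]
All $\alpha$-quantiles are unique. The target values of $\alpha\ES_\alpha$ are $-w$ for $i\le N$ and $0$ for $\Pi^K$.

Suppose the ES errors of $G$ are below $\varepsilon$. Since $-\one_{B(a_i,1)}\le\Pi^i\le0$, we get $\PP_G(B(a_i,1))\ge w-\varepsilon$. Since the mean is at least the ES, $\int|\Pi^K|\,d\PP_G\le\varepsilon$. On $B(a_i,1)$ we have $|\Pi^K(p)|=\|p-a_i\|$. So for any $r\in(0,1)$ and small enough $\varepsilon$,
\[
\PP_G(B(a_i,r))\ge w-\varepsilon-\varepsilon/r\ge w/2\qquad(1\le i\le N).
\]

Now draw the $a_i$ independently and uniformly from their balls, and draw independent noise samples $z_1,\dots,z_N$. Consider the event that some $G$ with the given architecture has $\|G(z_i)-a_i\|<r$ for all $i$. It is an open set, and its probability is at least $(w/2)^N$. By Fubini's theorem the same bound holds for some fixed $z_1,\dots,z_N$. Lemma \ref{lem:count} with $R=4N+2$ and a union bound give
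\[
(w/2)^N\le C''r^{-P}(2r)^{dN},
\]
where $C''$ does not depend on $r$. Letting $r\to0$ yields $P\ge dN$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:atoms}}\label{app:atoms}

\begin{lemma}\label{lem:thin}
Let $\mu$ be a probability measure supported on exactly $N\ge4$ points of the closed unit ball, and let the $\Pi^k$ be $1$-Lipschitz. Some probability measure $\mu'$ on at most $63N/64$ of these points satisfies $\Delta_s(\mu,\mu')\le Ce_s(N)$ for $s=1,2$.
\end{lemma}

\begin{proof}
Subtracting constants, we may assume that each $\Pi^k$ maps the ball into $[-1,1]$. Write $\theta=\theta(N)$ and $\delta=16N^{-1/d}$.

\step1 \emph{Pairing.} At least $N/2$ atoms have mass at most $2/N$. Among these, greedily form disjoint pairs at distance at most $\delta$. The unpaired ones are more than $\delta$ apart. If $\delta\le2$, a volume comparison shows that there are at most $(4/\delta)^d\le N/4$ of them. If $\delta>2$, there is at most one.

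We obtain pairs $(a_i,a_i')$, $1\le i\le m$, with $N/8\le m\le N/2$. Let $a_i$ be the lighter atom of its pair, with mass $\omega_i\le2/N$. For $x\in[-1,1]^m$,
\[
\mu_x=\mu+\sum_ix_i\omega_i(\delta_{a_i}-\delta_{a_i'})
\]
is a probability measure. It does not charge $a_i$ if $x_i=-1$.

Fix a strategy $\Pi$, and let $I_i$ be the interval between $\Pi(a_i)$ and $\Pi(a_i')$, so that $|I_i|\le\delta$. The distribution functions of $\Pi\#\mu_x$ and $\Pi\#\mu$ differ almost everywhere by
\[
F_x=\sum_i\pm x_i\omega_i\one_{I_i},
\]
with signs that do not depend on $x$. We must bound $\int|F_x|$ and $\sup_t|\int_{-\infty}^tF_x|$.

\step2 \emph{Gaussian estimates.} Let $Q$ be an interval, and take at most $M$ indices $i$, each with $|I_i\cap Q|\le\varrho$. Let $f_x$ be the part of the sum $F_x$ over these indices. Define the seminorms
\[
p_Q(x)=\int_Q|f_x|,\qquad q_Q(x)=\sup_t\Big|\int_{Q\cap(-\infty,t]}f_x\Big|.
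\]
For $g\sim\gamma_m$ we claim that
\begin{equation}\label{eq:gauss}
\E p_Q(g)\le\frac2N\sqrt{|Q|M\varrho},\qquad \E q_Q(g)\le\frac4N\varrho\sqrt M .
\end{equation}
The first bound follows from Cauchy--Schwarz, since $\E\int_Qf_g^2\le(2/N)^2M\varrho$. For the second, discard the indices with $I_i\cap Q=\emptyset$ and let $l_i$ be the left end of $I_i\cap Q$. Then
\[
|I_i\cap Q\cap(-\infty,t]|=\int_0^\varrho\one\{y\le|I_i\cap Q|\}\,\one\{l_i\le t-y\}\,dy .
\]
Fix $y$, multiply the integrand by $\pm g_i\omega_i$, and sum over $i$. As $t$ varies, the result runs through partial sums of independent centred variables, ordered by $l_i$. By Doob's inequality, the expected maximum of their absolute values is at most $4\sqrt M/N$. Integrating over $y$ proves \eqref{eq:gauss}.

\step3 \emph{The case $K\le m/4$.} Let $J=\lfloor m/(4K)\rfloor\ge m/(8K)$. For each strategy, cut $[-1,1]$ at $J-1$ equally spaced points. Cut it also at the order statistics of ranks $\lceil2ml/J\rceil$, $1\le l<J$, of the $2m$ endpoints of the $I_i$. This gives at most $2J$ cells. Each has length at most $2/J\le128K/N$, and has at most $2m/J\le16K$ endpoints in its interior.

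For a cell $Q$, use in Step 2 the indices $i$ for which $I_i$ has an endpoint in the interior of $Q$. We can take $M=16K$ and $\varrho=128\theta$. By \eqref{eq:gauss} and Markov's inequality, each of the conditions
\[
p_Q(x)\le C\frac KN\sqrt{\frac\theta N},\qquad q_Q(x)\le C\frac{\theta\sqrt K}N
\]
has Gaussian measure at least $1/2$. Over all cells and strategies there are at most $4JK\le m$ conditions. By (F4), their intersection $\mathcal B$ has measure at least $2^{-m}$.

Let $\mathcal H$ be the subspace on which $\int_QF_x=0$ for all cells and strategies. Its codimension is at most $2JK\le m/2$. Take $x$ from (F3). The function $F_x-f_x$ is constant almost everywhere on $Q$, and $F_x$ has mean zero there. So on $Q$, $F_x$ equals $f_x$ minus its mean over $Q$. Therefore
\[
\int|F_x|\le2\sum_Qp_Q(x)\le C\sqrt{\frac\theta N},\qquad
\sup_t\Big|\int_{-\infty}^tF_x\Big|\le2\max_Qq_Q(x)\le C\frac{\theta\sqrt K}N .
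\]
Since $K\le N$, these are at most $Ce_1(N)$ and $Ce_2(N)$ respectively.

\step4 \emph{The case $K>m/4$.} Now $K\ge N/32$, so $\delta\le C\theta$. For each strategy use $Q=[-1,1]$, all $m$ indices and $\varrho=\delta$. By \eqref{eq:gauss},
\[
\E p_Q(g)\le C\sqrt{\theta/N},\qquad \E q_Q(g)\le C\theta/\sqrt N .
\]
Both seminorms are $C\theta/\sqrt N$-Lipschitz, because $q_Q(x)\le p_Q(x)\le\delta\sum_i\omega_i|x_i|$. Apply Gaussian concentration with $u=\sqrt{2\log(8K/m)}$, and note that $1+u\le C\sqrt{\log(1+K/N)}$. Each of the $2K$ conditions
\[
p_Q(x)\le Ce_1(N),\qquad q_Q(x)\le Ce_2(N)
\]
then fails with probability at most $m/(8K)\le1/2$. By (F4), their intersection $\mathcal B$ has measure at least $(1-m/(8K))^{2K}\ge e^{-m/2}$. Take $x$ from (F3) with $\mathcal H=\R^m$.

\medskip
In both cases $-x$ satisfies the same bounds as $x$. One of the two has at least $m/8\ge N/64$ coordinates equal to $-1$. The corresponding measure is $\mu'$.
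\end{proof}

\noindent\emph{Proof of Proposition \ref{prop:atoms}.} Suppose first that $\PP_r$ is supported in the closed unit ball. If $n<4$, take $\nu=\delta_0$. Its error is at most $1\le Ce_s(4)\le Ce_s(n)$.

If $n\ge4$, start from a finitely supported law on the ball within $e_2(n)$ of $\PP_r$ in $\mathcal W_1$. Apply Lemma \ref{lem:thin} until at most $n$ atoms remain. The sizes $N_j>n$ at which it is applied decrease geometrically. By \eqref{eq:mono}, the errors add up to at most $Ce_s(n)\sum_j(n/N_j)^{1/2}\le Ce_s(n)$.

For a general target, let $S_0=\{\|p\|\le1\}$ and $S_j=\{2^{j-1}<\|p\|\le2^j\}$ for $j\ge1$. Then $w_j=\PP_r(S_j)\le2^{-\beta(j-1)}$. Put
\[
\gamma=\frac{\beta-1}4,\qquad n_j=\frac{1-2^{-\gamma}}2\,2^{-\gamma j}\,n,\qquad\text{so that }\sum_jn_j=\frac n2 .
\]
Apply the first case, rescaled by $2^j$, to the conditional law on $S_j$ with budget $n_j$. Call the result $\nu_j$, and let $\nu=\sum_jw_j\nu_j$. Each $\Delta_s$ is a seminorm of the difference of its arguments, so \eqref{eq:mono} gives
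\[
\Delta_s(\nu,\PP_r)\le C\sum_jw_j2^je_s(n_j)\le C_\beta e_s(n)\sum_j2^{-(\beta-1)j+2\gamma j}\le C_\beta e_s(n).
\]
Atoms other than $0$ come only from shells with $n_j\ge4$. There are at most $n/2$ of them, and their norms are at most $2^j\le n^{1/\gamma}$. Including the origin, $\nu$ has at most $\max\{n,1\}$ atoms. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}(1)}\label{app:upper}

\begin{lemma}\label{lem:net}
Let $W\ge20d$, $L\ge2$ and $S=WL$, and let $\nu=\sum_{i=1}^mw_i\delta_{y_i}$ be a probability measure on $\R^d$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:noise}(a), if $m\le cn_*/L$ then $\inf_{G\in\G(W,L)}\mathcal W_1(\PP_G,\nu)=0$.
\item[(ii)] Let $a>0$. Under Assumption \ref{ass:noise}(a) and (b), if $m\le c_{a,V}n_*/\lambda$ and all $\|y_i\|\le S^a$, then some $G\in\G(W,L)$ has $\mathcal W_1(\PP_G,\nu)\le4S^{-4}$.
\end{enumerate}
\end{lemma}

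\begin{proof}
We may assume all $w_i>0$. Choose $-\infty=t_1<t_2<\dots<t_m<t_{m+1}=\infty$ with $\PP(t_i\le Z<t_{i+1})=w_i$. Then $\nu$ is the law of $y_i$, where $i$ is the last index with $t_i\le Z$. Part (i), which is \cite[Lemma 3.2]{YLW}, follows from (F2) on replacing the jumps by short ramps. We prove (ii), taking $c_{a,V}\le1$ so that $m\le S^2$.

\step1 \emph{Rounding.} Let $U=\lceil(1+V)S^{a+6}\rceil$. Clip $Z$ and the $t_i$ to $[-U,U]$. Round the $t_i$ down to multiples of $1/U$, and round the coordinates of the $y_i$ towards zero to such multiples.

The selected index changes only if $|Z|\ge U$ or $Z$ lies within $1/U$ below one of the original $t_i$. This has probability at most $(V+m)/U$. So the law changes in $\mathcal W_1$ by at most
\[
2S^a(V+m)/U+\sqrt d/U\le3S^{-4}.
\]
Apply the map $x\mapsto Ux+U^2$ to all coordinates, keeping the same names for the data. The \emph{records} $(t_i,y_i)$ now belong to $\{0,\dots,2U^2\}^{d+1}$, with $0=t_1\le\dots\le t_m$. The clipped noise becomes $\zeta\in[0,2U^2]$, which one hidden layer computes. It remains to output $y_i$ for the last $i$ with $t_i\le\zeta$.

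\step2 \emph{Storage.} Let $B=\lfloor W/(10d)\rfloor\ge2$, and let $q$ be the least integer with $Q:=B^q>2U^2$. Then $q\le C_{a,V}\lambda$. Put $J=\lfloor L/(4(q+2))\rfloor$. If $J=0$, then $L\le C_{a,V}\lambda$ and part (i) applies. So assume $J\ge1$, which gives $L\ge12$ and $J\ge c_{a,V}L/\lambda$.

Divide the records into groups of $J$ consecutive ones, completing the last group by repeating the last record. Encode a group $R_1,\dots,R_J$ as $\sum_jQ^{J-j}R_j\in\mathbb Z^{d+1}$. The wanted record lies in the last group whose first threshold is at most $\zeta$.

The code of that group is a step function of $\zeta$ with at most $m/J$ jumps. Replace each jump at $t$ by a ramp on $(t-\eta,t)$, where $0<\eta<1$. For small enough $c_{a,V}$ we have $2m/J\le cW^2L/d$. By (F2), this map is computed with width $W-1$ and depth $\lfloor L/2\rfloor$. One more neuron per layer carries $\zeta$.

\step3 \emph{Decoding.} For an integer $0\le x<B^l$, the leading one of its $l$ digits in base $B$ is
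\[
\sum_{b=1}^{B-1}\big[\sigma(x-bB^{l-1}+1)-\sigma(x-bB^{l-1})\big].
\]
So one layer can remove this digit from $x$ and append it to an accumulator. Doing this in all $d+1$ coordinates, $q$ layers read the next record $(t,y)$. One further layer computes
\[
\chi=\sigma\big((\zeta-t)/\eta+1\big)-\sigma\big((\zeta-t)/\eta\big),
\]
which equals $\one\{t\le\zeta\}$ unless $\zeta\in(t-\eta,t)$. Another layer updates a register $Y\in[0,Q]^d$, initially zero, by the coordinatewise rule
\[
Y\leftarrow\sigma(Y-Q\chi)+\sigma\big(y-Q(1-\chi)\big).
\]
This overwrites $Y$ with $y$ if $\chi=1$ and keeps $Y$ if $\chi=0$. After $J$ rounds, $Y$ is the wanted vector unless $\zeta\in\bigcup_i(t_i-\eta,t_i)$. A last hidden layer clips $Y$ to $[0,Q]^d$, and the output layer undoes the affine change of Step 1.

All carried quantities are nonnegative outside the exceptional set, so each needs one neuron. The decoding layers have width at most $(d+1)(2B+1)+3\le10dB\le W$. The total depth is at most $2+L/2+J(q+2)\le L$.

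As $\eta\to0$, the probability of the exceptional set tends to zero, while the output stays bounded. For small $\eta$, this adds less than $S^{-4}$ to the error.
\end{proof}

Apply Proposition \ref{prop:atoms} with $n=cn_*/L$, or with $n=c_{a,V}n_*/\lambda$ and $a=8/(\beta-1)$. Since $n\le S^2$, the atoms have norm at most $S^a$. If there is only one atom, use a constant network. Otherwise use Lemma \ref{lem:net}.

By \eqref{eq:mono}, $S^{-4}\le n_*^{-2}\le Ce_s(n_*)$, so the error of the network is absorbed. The constant factor in $n$ is absorbed by \eqref{eq:mono} as well. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}(2)}\label{app:lower}

The first lemma produces a set of points that no generator can cover.

\begin{lemma}\label{lem:miss}
There is an absolute constant $A_0\ge4$ with the following property. Let $2\le d\le W$, $N_z\le W$ and $N\ge A_0n_*$, and put $h=N^{-1/d}$ and $r=hN^{-1/4}$. Let $x_0,\dots,x_{N-1}\in\R^d$ have norms at most $\sqrt{37}$ and mutual distances at least $h$. Then there are $a_i\in B(x_i,h/4)$ such that, for every $G\in\G(W,L)$, fewer than $N/2$ indices satisfy $\PP_G(B(a_i,r))\ge1/(2N)$.
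\end{lemma}

\begin{proof}
Suppose not. Draw the $a_i$ independently and uniformly from their balls, and draw independent noise samples $z_1,\dots,z_{4N}$. Let $\mathcal E$ be the event that, for some $G\in\G(W,L)$, at least $N/4$ of the balls $B(a_i,r)$ contain one of the points $G(z_j)$. This event is an open set.

Given the $a_i$, take a generator for which at least $N/2$ balls have mass at least $1/(2N)$. The samples miss each such ball with probability at most $e^{-2}$. By Markov's inequality, they miss more than half of these balls with probability at most $2e^{-2}<1/2$. So $\PP(\mathcal E)\ge1/2$. By Fubini's theorem we may fix the $z_j$ and keep this bound.

The class $\G(W,L)$ is a union of $L$ architectures, each with at most $4W^2L$ parameters. Also $W,L,d,1/r\le N$. Lemma \ref{lem:count} with $R=8$ gives a set $\G'$ of at most $N^{CW^2L^2}$ networks. On $\mathcal E$, some $G'\in\G'$ has outputs within $2r$ of at least $N/4$ of the $a_i$.

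Fix $G'$, and let $m_i$ count the $j$ with $G'(z_j)\in B(x_i,h/2)$. These balls are disjoint, so $\sum_im_i\le4N$. For large $A_0$ we have $2r\le h/4$. Hence $a_i$ is within $2r$ of an output with probability at most $m_i\xi$, where $\xi=(8r/h)^d=(8N^{-1/4})^d\le1$. By independence, the probability that this happens for at least $N/4$ indices is at most
\[
\sum_{|I|\ge N/4}\ \prod_{i\in I}m_i\xi\le\xi^{N/4}\prod_i(1+m_i)\le\xi^{N/4}e^{4N}\le N^{-dN/64}.
\]
The last inequality holds once $N$ exceeds an absolute constant. Thus $1/2\le N^{CW^2L^2-dN/64}$, which is false for large $A_0$.
\end{proof}

The second lemma is a standard embedding of Kashin type. We include a proof.

\begin{lemma}\label{lem:matrix}
There is $c_0\in(0,1)$ such that, for integers $K'\ge1$ and $1\le b\le\max\{1,c_0K'\}$, some $H\in\{\pm1\}^{K'\times b}$ satisfies $\|Hv\|_1\ge K'\|v\|_2/8$ for all $v\in\R^b$.
\end{lemma}

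\begin{proof}
The case $b=1$ is trivial. Otherwise $K'\ge2/c_0$, and we take independent uniform signs. For a unit vector $v$, the variable $X=|(Hv)_1|$ has $\E X^2=1$ and $\E X^4\le3$. H\"older's inequality gives $\E X\ge1/2$. Hence $\E e^{-X/4}\le1-\frac18+\frac1{32}$, and $\PP(\|Hv\|_1\le K'/4)\le e^{-K'/32}$.

With $C$ as in (F6), take a $1/(8C)$-net of the unit sphere with at most $(24C)^b$ points. For small $c_0$, with positive probability both $\|Hv\|_1>K'/4$ on the net and $\|H\|\le C\sqrt{K'}$. Moving to the nearest net point then changes $\|Hv\|_1$ by at most $K'/8$.
\end{proof}

We build a target in the ball of radius $7$, and $6$-Lipschitz strategies with values in $[-1,7]$. We rescale them in Step 5. The construction depends on integers $b,t\ge1$ with $N=bt\ge A_0n_*$, which are chosen in Step 4. Let $h,r$ be as in Lemma \ref{lem:miss}, and put $\ell=b/N$.

\step1 \emph{The target.} Divide $\{0,\dots,N-1\}$ into $t$ consecutive blocks of size $b$, numbered from $0$. For $i$ in block $j$, put $\phi_i=i/N+5j\ell$. Then $\phi_i\in[6j\ell,6j\ell+\ell)\subset[0,6]$ and $|\phi_i-\phi_{i'}|\ge|i-i'|/N$.

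A maximal $h$-separated subset of the unit ball of $\R^{d-1}$ has at least $h^{-(d-1)}=hN$ points, by a volume comparison. Choose $m=\lceil hN\rceil$ of them, $u_0,\dots,u_{m-1}$, and set $x_i=(\phi_i,u_{i\bmod m})$. Distinct indices with the same residue have $|\phi_i-\phi_{i'}|\ge m/N\ge h$. So for all $i\ne i'$,
\[
\|x_i-x_{i'}\|\ge\max\{h,|\phi_i-\phi_{i'}|\}.
\]
Take the points $a_i$ from Lemma \ref{lem:miss}, and let $\mu$ be uniform on $\mathcal A=\{a_0,\dots,a_{N-1}\}$.

We have $\|a_i-a_{i'}\|\ge\|x_i-x_{i'}\|/2$. If all $|\xi_i|\le h$, the maps $a_i\mapsto\xi_i$ and $a_i\mapsto\phi_i+\xi_i$ are therefore $6$-Lipschitz. They extend to $6$-Lipschitz functions $\R^d\to[-1,7]$, so it is enough to specify such strategies on $\mathcal A$. We always include the strategy $\Pi^*=\min\{\dist(\cdot,\mathcal A),1\}$. If fewer than $K$ strategies are specified, we repeat one.

\step2 \emph{Strategies that detect the weights.} Let $\nu$ be any law on $\mathcal A$. Put $v_i=\nu(\{a_i\})-1/N$, and let $v^{(j)}\in\R^b$ be the restriction of $v$ to block $j$. Let $H$ be as in Lemma \ref{lem:matrix}, with columns numbered from $0$. Since $\sum_j\|v^{(j)}\|_2\ge\|v\|_1/\sqrt b$, averaging over the rows gives a row $k$ with
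\begin{equation}\label{eq:row}
\sum_j|(Hv^{(j)})_k|\ge\frac{\|v\|_1}{8\sqrt b}.
\end{equation}

\emph{Family I.} Let $\vartheta=\min\{h,\ell\}$, and take
\[
\Pi^0(a_i)=\phi_i,\qquad \Pi^k(a_i)=\phi_i+\vartheta H_{k,\,i\bmod b}\quad(1\le k\le K').
\]
With $\Pi^*$, these are $K'+2$ strategies. Let $f_j$ be the piecewise linear function with values $0,-\ell,2\ell,0$ at the points $6j\ell-2\ell$, $6j\ell-\ell$, $6j\ell+2\ell$, $6j\ell+4\ell$, and equal to zero outside their range.

The values of $\Pi^0$ and $\Pi^k$ on block $j$ lie in the middle piece, where $f_j$ has slope one. Their values on other blocks lie where $f_j=0$. Hence
\[
\vartheta\,(Hv^{(j)})_k=\int f_j\circ\Pi^k\,d(\nu-\mu)-\int f_j\circ\Pi^0\,d(\nu-\mu).
\]
Every sum $\sum_j\pm f_j$ is $1$-Lipschitz. Each $f_j$ is a combination of four functions $x\mapsto(u-x)_+$, with coefficients of total absolute value $6$. It follows that
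\[
\vartheta\sum_j|(Hv^{(j)})_k|\le2\Delta_1(\nu,\mu),\qquad
\vartheta\max_j|(Hv^{(j)})_k|\le12\Delta_2(\nu,\mu).
\]

\emph{Family II.} For each row $k$ and each $\epsilon\in\{\pm1\}^t$, take the strategy with values $h\,\epsilon_jH_{k,\,i\bmod b}$ on block $j$. With $\Pi^*$, these are $2^tK'+1$ strategies. Comparing means for the best choice of $\epsilon$ gives $h\sum_j|(Hv^{(j)})_k|\le\Delta_2(\nu,\mu)$.

By \eqref{eq:row}, and since there are $N/b$ blocks, we have proved
\begin{equation}\label{eq:detect}
\Delta_s(\nu,\mu)\ge c\,\tau\|v\|_1,\qquad
\tau=\begin{cases}
\vartheta/\sqrt b&\text{for Family I and }s=1,\\
\vartheta\sqrt b/N&\text{for Family I and }s=2,\\
h/\sqrt b&\text{for Family II and }s=2.
\end{cases}
\end{equation}

\step3 \emph{If $\tau\le2r$, then $\Delta_s(\PP_G,\mu)>c\tau$ for every $G\in\G(W,L)$.} Suppose that $\Delta_s(\PP_G,\mu)\le\varepsilon:=c_1\tau$, where $c_1\le1/16$ is a small absolute constant. Comparing the means of $\Pi^*$ gives $\int\Pi^*d\PP_G\le\varepsilon$. Thus $\PP_G(\dist(\cdot,\mathcal A)\ge r)\le\varepsilon/r\le1/8$.

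Let $\nu$ be the image of $\PP_G$ under a measurable nearest-point map to $\mathcal A$. This map changes each strategy by at most $8\Pi^*$, so $\Delta_s(\nu,\mu)\le9\varepsilon$. For small $c_1$, \eqref{eq:detect} gives $\|v\|_1\le1/8$. Therefore
\[
\sum_i\Big(\frac1N-\PP_G(B(a_i,r))\Big)_+\le\|v\|_1+\PP_G(\dist(\cdot,\mathcal A)\ge r)\le\frac14 .
\]
At least $N/2$ indices must then have $\PP_G(B(a_i,r))\ge1/(2N)$. This contradicts Lemma \ref{lem:miss}.

\step4 \emph{Choice of parameters.} Let $N_0=\lceil A_0n_*\rceil$ and $b_K=\max\{1,\lfloor c_0(K-2)\rfloor\}$, so that $b_K\asymp K$. In each case below, $N_0\le N\le2N_0$.

\begin{enumerate}
\item[(a)] Use Family I with $s=1$, $K'=K-2$, $b=\min\{b_K,\lfloor N_0^{1-1/d}\rfloor\}$ and $t=\lceil N_0/b\rceil$. Then $b\le hN$, so $\vartheta=b/N$ and
\[
\tau=\sqrt b/N\asymp\sqrt{\theta(N_0)/N_0}.
\]
Also $\tau\le h/\sqrt{hN}\le r$, because $hN\ge\sqrt N$ for $d\ge2$.

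\item[(b)] If $K\le8N_0/c_0$, use Family I with $s=2$, $K'=K-2$, $b=\min\{b_K,N_0\}$ and $t=\lceil N_0/b\rceil$. Then $b\asymp K$ and $\vartheta\asymp\theta(N_0)$, so
\[
\tau\asymp\theta(N_0)\sqrt K/N_0\asymp e_2(N_0).
\]
Also $\tau\le h/\sqrt N\le r$.

\item[(c)] If $K>8N_0/c_0$, use Family II with
\[
t=\Big\lfloor\log_2\frac{c_0K}{4N_0}\Big\rfloor,\qquad b=\lceil N_0/t\rceil,\qquad K'=\lceil b/c_0\rceil\le2N_0/c_0 .
\]
The number of strategies is $2^tK'+1\le K/2+1\le K$. We have $t\asymp\log(1+K/N_0)$. The hypothesis on $K$ gives $1\le t\le2\sqrt{N_0}\le N_0$. Hence $\tau=h\sqrt{t/N}\asymp e_2(N_0)$ and $\tau\le2r$.
\end{enumerate}

By Step 3, cases (b) and (c) give the lower bound $c\,e_2(N_0)$ for $\Delta_2$, and therefore for $\Delta_1$. Case (a) gives $c\sqrt{\theta(N_0)/N_0}$ for $\Delta_1$. The better of these two examples gives $c\,e_1(N_0)$. By \eqref{eq:mono}, $e_s(N_0)\asymp e_s(n_*)$.

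\step5 \emph{Normalization and a single risk measure.} Let $\PP_r$ be the image of $\mu$ under $p\mapsto p/7$. Number the strategies from $1$ to $K$, and replace the $k$-th by $p\mapsto\Pi^k(7p)/42+3k$. The class $\G(W,L)$ is invariant under scaling of the output, so the lower bounds change only by the factor $42$. The new strategies are $1$-Lipschitz. Their ranges have length at most $1$ and are at least $2$ apart.

Finally, put
\[
\rho(\cdot)=\min_kD_1(\cdot,\Pi^k\#\PP_r)^\kappa .
\]
This satisfies \eqref{eq:holder} with $A=1$ and vanishes at every $\Pi^k\#\PP_r$. Because the ranges are separated, the minimum defining $\rho(\Pi^k\#\PP_G)$ is attained at the index $k$. Hence
\[
\max_k|\rho(\Pi^k\#\PP_G)-\rho(\Pi^k\#\PP_r)|=\Delta_1(\PP_G,\PP_r)^\kappa,
\]
which proves the last assertion. \hfill$\blacksquare$

\end{document}
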